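# How Many Constraints Can Hamming Strategy-Proof Aggregation Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dokow and Falik showed that, on every set of feasible binary evaluations, every monotone issue-by-issue rule can be corrected to a consistent aggregator with no full manipulations. We ask when Hamming manipulations can be excluded too. We consider arbitrary corrections of monotone issue-by-issue rules that respect unanimity, with $m$ issues of equal weight. For almost every feasible set, as $m\to\infty$, such a rule has a Hamming strategy-proof correction if and only if one voter dictates all issues but at most one. If each evaluation is forbidden independently with probability $q\le 1/2$, the existence of an anonymous Hamming strategy-proof aggregator of this kind has a sharp threshold at $q=2\ln m/m$, for any number $n\ge2$ of voters. A veto rule attains the threshold, while majority already fails at any fixed fraction of it.

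## 1 Introduction

Suppose $n$ voters must settle $m$ binary issues, and both their opinions and the outcome must belong to a set $X\subseteq\{0,1\}^m$. A natural procedure is to vote separately on each issue, and to correct the result only when it falls outside $X$.

Dokow and Falik [DF12] proved that a nearest neighbour correction, with suitable tie-breaking, never lets a voter gain an issue by lying without losing another. She may still gain more issues than she loses, which is a *Hamming manipulation*. Their "almost dictator", who leaves a single issue to somebody else, avoids Hamming manipulations on every $X$. They gave anonymous corrections that avoid them on some special spaces, and left the general characterization open.

We answer this question for random spaces. On almost every space, the almost dictator cannot be improved by even one issue. We also find the density of forbidden evaluations at which anonymous corrections cease to exist.

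### 1.1 An example of a manipulation

Let $X=\{0000,1001,1101,1110\}$. Accept an issue when both voters accept it, and move to the lexicographically first nearest point of $X$.

| | Voter 1 | Voter 2 | Conjunction | Outcome |
|---|---|---|---|---|
| Truth | 1001 | 1110 | 1000 | 0000 |
| Lie | 1101 | 1110 | 1100 | 1101 |

Table 1: Voter 1 gains two issues and loses one

The trouble is that 1100 cannot be repaired by rejecting one more issue. We will call such a point *blocked*. Blocked points turn out to determine the threshold, even for corrections that use the whole profile.

### 1.2 Earlier work

Immunity to all manipulations that gain some issue amounts to independence and monotonicity, and forces dictatorship exactly on the totally blocked spaces [NP10, DL07].

For Hamming manipulations, the impossibility theorems we know concern particular spaces. Dokow, Feldman, Meir and Nehama [DFMN12] showed that onto strategy-proof rules on long cycles are nearly dictatorial. For rankings, Athanasoglou, Bonkoungou and Ehlers [ABE25] constructed strategy-proof semi-dictators. Lederer [Led26], extending work with Eberl, ruled out both majority-consistent rules and anonymous unanimous rules for four or more alternatives and suitable numbers of voters. The theorem on cycles and the last of these theorems are not restricted to corrections, as ours are.

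One cannot obtain our results by finding one of those spaces as a face of $X$, because a correction is free to leave the face. Indeed, every space $Y\subseteq\{0,1\}^{m-1}$ is a face of $(Y\times\{1\})\cup(\{0,1\}^{m-1}\times\{0\})$, which has an anonymous strategy-proof correction by Proposition 3.2.

We use option sets, as in Barberà and Peleg [BP90], and the minimal coalition argument of Arrow [Arr63]. As in [Led26], we constrain an outcome through nearby profiles at which no correction is needed. Our positive example belongs to the family in [DF12], and is related to the status quo rules of Bossert and Sprumont [BS14].

### 1.3 Structure of the paper and results

#### 1.3.1 Structure

Section 2 fixes the model and Section 3 gives the construction. Section 4 develops tools for two voters. Section 5 applies them when many evaluations are forbidden, and Section 6 when few are.

#### 1.3.2 Results

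Let $X$ omit each point of $\{0,1\}^m$ independently with probability $q$. For $q=1/2$ this is the uniform distribution on spaces. "With high probability" (w.h.p.) refers to $m\to\infty$. A *base rule* is a monotone issue-by-issue rule. It is *Paretian* if it follows every unanimous vote. HMF stands for Hamming manipulation free. Fix $0<\varepsilon<1$.

**Theorem 1.1:** *Let $q=1/2$. W.h.p. the following holds for all $n$. A Paretian base rule has an HMF correction if and only if some voter dictates all issues but at most one. In that case every HMF correction stays within distance 3 of that voter's report.*

**Theorem 1.2:**

*(a) If $q\le(2-\varepsilon)\ln m/m$, then w.h.p., for every $n$, some Paretian base rule has an anonymous HMF correction. It can be taken to be a nearest neighbour correction with lexicographic tie-breaking.*

*(b) If $(2+\varepsilon)\ln m/m\le q\le1/2$, then w.h.p., for every $n\ge2$, no Paretian base rule has an anonymous HMF correction.*

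**Theorem 1.3:** *If $\varepsilon\ln m/m\le q\le 1/2$, then w.h.p., for every odd $n\ge3$, issue-by-issue majority has no HMF correction.*

We do not decide whether Theorem 1.2(b) extends to all anonymous onto aggregators.

## 2 The setting

Let $J=\{1,\dots,m\}$ be the set of issues and $d$ the unweighted Hamming distance. Points of $X$ are *feasible*, and points at distance 1 are *neighbours*. For $A\subseteq J$, let $v+A$ be $v$ with the issues in $A$ flipped. We write $v+j$ for $v+\{j\}$, and put $p=1-q$.

**Definition 2.1:** An aggregator $f:X^n\to X$ is *HMF* if
$$d(x^i,f(x^i,x^{-i}))\le d(x^i,f(y,x^{-i}))$$
for all profiles, all voters $i$ and all $y\in X$. It is *anonymous* if it is invariant under permutations of the voters. ∎

**Definition 2.2:** A *base rule* $\varphi$ applies a monotone function $\varphi_j:\{0,1\}^n\to\{0,1\}$ to each issue $j$. It is *Paretian* if no $\varphi_j$ is constant. An aggregator $f$ is a *correction* of $\varphi$ if $f(\mathbf x)=\varphi(\mathbf x)$ whenever $\varphi(\mathbf x)\in X$. ∎

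Corrections are the C-PMF aggregators of [DF12]. Some condition such as the Paretian one is needed for the notion to have content, since every aggregator corrects a constant infeasible rule.

A voter *influences* $j$ if $\varphi_j$ depends on her vote, and *dictates* $j$ if $\varphi_j$ equals her vote. We call $j$ a *veto issue* if $\varphi_j$ is the conjunction or the disjunction of all votes. Its *default* is its value when the voters disagree.

We use three standard inequalities [AS16].

- **Chernoff:** a binomial variable of mean $\mu$ is at most $(1-\delta)\mu$ with probability at most $e^{-\delta^2\mu/2}$.
- **Harris:** events that are increasing in $X$ are positively correlated.
- **Janson:** given a family of sets of points, let $\mu$ be the expected number of wholly infeasible members. Let $\Lambda$ be the expected number of pairs of distinct, intersecting, wholly infeasible members. Then no member is wholly infeasible with probability at most $e^{-\mu+\Lambda}$.

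## 3 Anonymous HMF aggregators

**Definition 3.1:** A point $v$ is *blocked* with respect to $o\in\{0,1\}^m$ if $v\notin X$, and $v+j\notin X$ for every $j$ with $v_j\ne o_j$. ∎

**Proposition 3.2:** *Suppose no point is blocked with respect to $o$. Let $\varphi$ make every issue $j$ a veto issue with default $o_j$. Then for every $n$, a lexicographic nearest neighbour correction of $\varphi$ is anonymous and HMF.*

**Proof:** Rename values so that $o=0$. Then $\varphi$ is the conjunction. If $v=\varphi(\mathbf x)$ is infeasible, it has a feasible neighbour below it. Hence the lexicographically first nearest point of $X$ always lies coordinatewise below $v$. Let this point be the outcome.

Fix a voter with opinion $x$, and let $y$ be the conjunction of the other reports. Every outcome $w$ she can obtain satisfies $w\le y$, and therefore
$$d(x,w)=d(x,x\wedge y)+d(x\wedge y,w).$$
The truthful outcome minimizes the last term over all of $X$. ∎

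**Proof of Theorem 1.2(a):** Call $o$ *good* if no point within distance $m/10$ of $o$ is blocked with respect to it. By Harris's inequality, this has probability at least
$$\prod_v\left(1-q^{1+d(v,o)}\right)\ge e^{-2q(1+q)^m}\ge e^{-4m^{1-\varepsilon}\ln m}=e^{-o(m)}.$$
A greedy choice gives $2^{\Omega(m)}$ points at pairwise distance greater than $m/5$. They are good independently, so w.h.p. one of them, $o$, is good.

A blocked point farther than $m/10$ from $o$ has at least $m/10$ infeasible neighbours. The probability that any point has this many is at most $4^mq^{m/10}=o(1)$. Now apply Proposition 3.2. ∎

## 4 Corrections for two voters

### 4.1 Motivation

Two operations turn an HMF correction of a base rule into an HMF correction of a base rule with fewer voters.

The first is to fix one voter's report at a feasible point. This may create constant issues.

The second is to *merge* a coalition into one voter, whose report all members copy. To see that HMF is preserved, change the members' reports one at a time from a lie to the common true opinion. No step increases the distance of the outcome from that opinion.

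All our lower bounds reduce in this way to two voters.

### 4.2 Option sets

In this subsection $f$ is an HMF correction of a two-voter base rule $\varphi$. Every statement also holds with the voters exchanged.

Fix a voter $i$ and a report $y\in X$ of the other voter. We use the following notation, omitting $y$ when it is clear.

- $P_i(y)$ is the set of issues on which $i$ is *pivotal*, meaning that $\varphi_j$ follows her vote.
- $\pi_i(z)$ is the value of $\varphi$ when she reports $z\in\{0,1\}^m$.
- $\Phi_i(y)$ is the image of $\pi_i$. It is a subcube with free coordinates $P_i(y)$, and $\pi_i$ is the projection onto it.
- $O_i(y)$ is the set of values of $f$ she can obtain by feasible reports.

**Lemma 4.1:**

*(a) The outcome is a point of $O_i$ nearest to the report of $i$.*

*(b) $\Phi_i\cap X\subseteq O_i$.*

*(c) If $z\in O_i\setminus\Phi_i$, then $\pi_i(z)\notin X$.*

*(d) If $z\in O_i$, and both $z+c$ and $\pi_i(z)+c$ are feasible for some $c\in P_i$, then $d(z,\pi_i(z))\le1$.*

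**Proof:** Part (a) restates HMF, and (b) holds because $f$ is a correction. By (a), reporting $z\in O_i$ yields $z$, which gives (c). In (d), reporting $z+c$ yields $\pi_i(z)+c$, while $z$ is available at distance 1. ∎

Say that a profile $(v+D_1,v+D_2)$ is *split at $v$* if its value under $\varphi$ is $v$ and $D_1\cup D_2$ contains no constant issue. Non-constant issues follow unanimous votes, so in such a profile
$$D_1\cap D_2=\emptyset,\qquad D_{3-i}\subseteq P_i,\qquad D_i\cap P_i=\emptyset .$$

**Lemma 4.2:** *Let $(v+D_1,v+D_2)$ be split at $v$, with outcome $v+E$. Put $\alpha_i=|E\cap D_i|$ and $\gamma=|E|-\alpha_1-\alpha_2$. Suppose $\Phi_2$ contains a feasible neighbour of $v$.*

*(a) If $\Phi_1$ also contains one, then $\gamma+|\alpha_1-\alpha_2|\le1$.*

*(b) If $O_1$ has a point within distance $|D_1|$ of $v+D_1$, then $\gamma=0$ and $\alpha_1-\alpha_2\in\{0,1\}$.*

**Proof:** Voter $i$ is at distance $|D_i|+\gamma-\alpha_i+\alpha_{3-i}$ from the outcome. A feasible neighbour of $v$ in $\Phi_i$ bounds this distance by $|D_i|+1$, which gives (a). In (b), the two bounds read $\gamma-\alpha_1+\alpha_2\le0$ and $\gamma+\alpha_1-\alpha_2\le1$. ∎

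The next lemma says that a repair which leaves a voter's subcube spreads along infeasible points. The one after it restricts what can happen where the repair is no longer feasible.

**Lemma 4.3:** *Let $\varphi$ be Paretian, $w\in\Phi_1(y)$, $j\notin P_1(y)$ and $w+j\in O_1(y)$. If $u\in\Phi_1(y)$ is an infeasible neighbour of $w$ and $u+j\in X$, then $u+j\in O_1(y)$.*

**Proof:** Let $x=u+j$ and $z=f(x,y)$. Then $d(x,z)\le1$. Suppose $z=x+c$. Since $u\notin X$, we have $c\ne j$.

Voter 2 can obtain $x$ by reporting it, so $y_c\ne x_c=u_c$. Both $y$ and $u$ lie in $\Phi_1(y)$, hence $c\in P_1(y)$. Voter 2 thus loses issue $c$ under $\varphi$, and $c\notin P_2(x)$. It follows that $z\notin\Phi_2(x)$ and $\pi_2(z)=x\in X$, contrary to Lemma 4.1(c). So $z=x$. ∎

**Lemma 4.4:** *Let $(x,y)=(u+T,u+D)$ be split at $u\notin X$, with $|T|=2$. Suppose that $u+t\notin X$ for all $t\in T$, that $u+c\in X$ for all $c\in D$, and that $\Phi_2(x)$ contains a feasible neighbour of $u$. If $O_1(y)$ has a point within distance 2 of $x$, then $f(x,y)=x+c+c'$ for two distinct $c,c'\in D$.*

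**Proof:** Apply Lemma 4.2(b). If $\alpha_2=0$, the outcome is $u$ or some $u+t$, and these are infeasible. If $\alpha_2=1$, the outcome is outside $\Phi_1$ and has a feasible projection $u+c$, contrary to Lemma 4.1(c). Hence $\alpha_1=\alpha_2=2$. ∎

## 5 Spaces with many constraints

### 5.1 An impossibility theorem

Throughout this subsection $m^{-1/5}\le q\le1/2$. Let $\ell$ be the least positive integer with $p(1-pq)^\ell\le3q/4$. Then $\ell=O(q^{-1}\ln(1/q))$, and $\ell=1$ when $q=1/2$.

**Proposition 5.1:** *W.h.p. there is no HMF correction of any two-voter base rule in which each voter influences at least $\ell+2$ issues and at most $3(\ell+1)$ issues are constant.*

**Proof:** Fix such a rule. We describe a pattern, show that it excludes an HMF correction, and show that it occurs.

*The pattern.* One voter influences at least $(m-3\ell-3)/2$ issues. So we can choose disjoint sets $B_i\cup\{g_i,h_i\}$, for $i=1,2$, each consisting of $\ell+2$ issues influenced by $i$. Put $C_i=B_i\cup\{g_i\}$. Let $L$ consist of the chosen issues and the constant ones.

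Consider the points $v$ with the following fixed values on $L$. On $c\in C_i$, voter $i$ is pivotal when the other voter says $1-v_c$. On $h_i$, she is pivotal when the other says $v_{h_i}$. Constant issues have their constant values.

Call $j\notin L$ *shared* if each voter is pivotal on $j$ when the other says $v_j$. For every other $j\notin L$, choose a voter $i(j)$ who is not. Call $v$ *bad* if the following hold.

1. Let $A$ range over the subsets of $L$ of size at most 3, the sets $C_i$, and the unions of $C_i$ with two elements of $C_{3-i}$. Then $v+A$ is infeasible exactly when $A$ is empty, a singleton other than $\{g_1\}$ and $\{g_2\}$, or a pair meeting both $C_1$ and $C_2$.
2. For shared $j$, we have $v+j\notin X$. Moreover, if $v+j+g_1$ and $v+j+g_2$ are infeasible, so is $v+j+g_1+g_2$.
3. For any other $j\notin L$, put $i=i(j)$. If $v+j\in X$, then some $b\in B_i$ has $v+b+j\notin X$ and $v+b+j+g_{3-i}\in X$.

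*A bad point excludes an HMF correction.* The profile $x^1=v+C_2$, $x^2=v+C_1$ is split at $v$. Let $z=v+E$ be its outcome. Since $v+g_i\in\Phi_i\cap X$, Lemma 4.2(a) applies, and $d(x^i,z)\le\ell+2$.

The set $E$ contains no pair $A\subseteq C_i$. Otherwise voter $i$, with opinion $x^i+A$, would receive $v+A$ at distance $\ell+1$, although $z$ is within distance $\ell$. Using condition 1, we are left with $E=\{j\}$, or $E=\{c_1,c_2,j\}$ with $c_i\in C_i$ and $j\notin C_1\cup C_2$.

Suppose $E=\{g_1,g_2,j\}$. Both projections $\pi_i(z)$ are infeasible by Lemma 4.1(c), and $\pi_i(z)$ is either $v+g_i$ or $v+g_i+j$. By condition 1 it is the latter for both voters, and $j\notin L$. So $j$ is shared, and condition 2 makes $z$ infeasible, a contradiction.

In the remaining cases, choose a voter $i$, an issue $b\in B_i$ and a pair $T$ as follows.

| Case | $b$ | $T$ |
|---|---|---|
| $E=\{g_{3-i}\}$ | any | a pair in $C_{3-i}$ containing $g_{3-i}$ |
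| $E=\{j\}$, $j\notin L$ not shared, $i=i(j)$ | from condition 3 | $\{j,g_{3-i}\}$ |
| $E=\{c_1,c_2,j\}$, $c_i\in B_i$ | $c_i$ | a pair in $C_{3-i}$ containing $c_{3-i}$ |

Table 2: The remaining feasible outcomes

Let $u=v+b$. In every case $T\cap P_i=\emptyset$, the points $u$ and $u+t$ for $t\in T$ are infeasible, and $u+T$ is feasible and at distance 2 from $z$.

Let voter $i$ report $u+T$. The other voter's report is $u+D$ with $D=C_i\setminus\{b\}$. All points $u+c$ with $c\in D$ are feasible, and the other voter's subcube contains the feasible point $u+h_{3-i}$. By Lemma 4.4, the outcome lies outside $\Phi_i$ and projects to $u+c+c'$ for distinct $c,c'\in D$. That point is feasible by condition 1, contrary to Lemma 4.1(c).

*A bad point exists.* Condition 1 has probability $\exp(-O(\ell^3\ln m))$. It and the conditions for the different $j\notin L$ concern disjoint sets of points.

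Condition 2 has probability $q(1-pq^2)\ge7q/8$. Condition 3 has probability $1-p(1-pq)^\ell\ge1-3q/4$. An issue is shared for at most one value of $v_j$, so its probabilities for the two values sum to at least $1+q/8$. The expected number of bad points is therefore at least
$$\exp(-O(\ell^3\ln m))\,(1+q/8)^{m-|L|}=\exp(\Omega(m^{4/5})).$$

Greedily partition the candidate points into at most $m^2+1$ classes, each with pairwise distances at least 3. Points in one class are bad independently, and some class still has expectation $\exp(\Omega(m^{4/5}))$. So the probability of having no bad point is at most $\exp(-\exp(\Omega(m^{4/5})))$. There are only $6^m$ two-voter base rules. ∎

**Corollary 5.2:** *For $m^{-1/5}\le q\le 1/2$, w.h.p., for all $n$, every Paretian base rule with an HMF correction has a voter who dictates all but at most $\ell+1$ issues.*

**Proof:** A nonempty coalition *decides* $j$ if $\varphi_j$ follows its members whenever they agree. Call it *strong* if it decides all but at most $\ell+1$ issues. The whole society is strong. By merging and Proposition 5.1, one side of every partition into two nonempty coalitions is strong.

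Suppose a minimal strong coalition splits into nonempty parts $N_1,N_2$, and let $N_3$ be the rest of the society. Then $N_2\cup N_3$ and $N_1\cup N_3$ are strong, so $N_3\ne\emptyset$. Merging each part gives a three-voter rule that is majority on all but at most $3(\ell+1)$ issues. Fixing the third report turns the majority issues into veto issues, contrary to Proposition 5.1. So some singleton is strong. ∎

### 5.2 The almost dictator is optimal

For $q=1/2$, it remains to show that a dictator cannot give up two issues.

**Proposition 5.3:** *Let $q=1/2$. W.h.p. no Paretian two-voter base rule in which voter 2 influences exactly two issues has an HMF correction.*

**Proof:** Fix one of the $O(m^2)$ such rules. Let $R$ be the set of $m-2$ issues dictated by voter 1. Rename values on the other two issues so that a vote 0 of voter 2 defeats a vote 1 of voter 1. Write points as $w_\sigma$, with $w\in\{0,1\}^R$ and $\sigma\in\{0,1\}^2$. Then $\Phi_2(w_{11})$ consists of the four points $w_\sigma$, and $\Phi_1(w_{00})$ consists of all points ending in 00.

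The *type* of $w$ is $\tau(w)=\{\sigma:w_\sigma\in X\}$. A type is *allowed* if it does not contain all of $00,01,10$. Fix distinct $c,\bar c\in R$. We want a point $w$ such that:

1. $\tau(w)=\{11\}$, $\tau(w+c)=\{01,11\}$ and $\tau(w+\bar c)=\{10,11\}$.
2. Every $w+j$ with $j\in R$ has an allowed type.
3. Let $I\subseteq R$ have size at most 4. Every prescription of allowed types for the points $w+I'+a$, $w+I'+b$ and $w+I'+a+b$, where $I'\subseteq I$, is realized by some distinct $a,b\in R\setminus I$.

Conditions 1 and 2 hold with probability $\Omega((7/8)^m)$. Given them, the types are still independent, and trying disjoint pairs $a,b$ shows that condition 3 fails with probability $O(m^4)e^{-\Omega(m)}$. All three conditions concern the ball of radius 6 around $w$, and there are $2^m/m^{O(1)}$ disjoint such balls. So w.h.p. a suitable $w$ exists for each of the rules.

Suppose $f$ is an HMF correction, and put $x=w_{11}$. All choices of $a$, $a'$ and $b$ below use condition 3.

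*Step 1: for every feasible $y$ ending in 00, the outcome $z=f(x,y)$ is $(w+j)_\sigma$ for some $j\in R$ and $\sigma\in\{01,10\}$.*

Choose $a$ with $\tau(w+a)=\{00,11\}$. Voter 1 can obtain $(w+a)_{00}$, so $d(x,z)\le3$. She receives that point when her opinion is $(w+a)_{11}$, so $x\notin O_1(y)$. By condition 1 and Lemma 4.1(c) for voter 2, we get $z=(w+A)_\sigma$ with $A\neq\emptyset$ and $\sigma\ne11$.

If $|A|\ge2$, then $|A|=2$ and $\sigma\in\{01,10\}$. Choose $a\notin A$ with $(w+A+a)_{11}\in X$. With this opinion voter 2 receives $x$ at distance 3, although $z$ is at distance 2. Hence $A=\{j\}$.

Suppose $\sigma=00$. By condition 2, $(w+j)_\rho\notin X$ for some $\rho\in\{01,10\}$. Choose $a,b$ with $(w+a)_\rho$ infeasible and with $(w+j+a)_\rho$ and $(w+b)_\rho$ feasible. Lemma 4.4 applies to voter 2, with $u=w_\rho$, $T=\{j,a\}$ and the option $z$. Its conclusion is impossible, since $|D|=1$. This proves Step 1.

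*Step 2: finding an option of voter 2 at a neighbour of $x$.*

By Step 1 and symmetry, we may assume that some $y^\circ=(w+j)_{10}$ lies in $O_2(x)$. Then $f(x,y^\circ)=y^\circ$, at distance 2 from $x$. So the neighbour $x'=(w+c)_{11}$ of $x$ is not in $O_1(y^\circ)$.

Let $z'=f(x',y^\circ)$. It is not $x'$. It is not $(w+c)_{01}$ either, since voter 2 prefers $x'$ and can obtain it. By Lemma 4.1(c), $z'=(w+c+A)_\rho$ with $A\ne\emptyset$ and $\rho\in\{00,10\}$. Voter 1 can obtain some feasible $(w+c+a)_{10}$, so $d(x',z')\le2$. Therefore
$$z'=(w+c+j')_{10}\in O_2(x')\quad\text{for some } j'\ne c .$$

*Step 3: the contradiction.*

Choose $a'\notin\{c,j'\}$ with $y'=(w+c+j'+a')_{00}$ feasible, and put $I_0=\{c,j',a'\}$. We have $d(y',z')=2$ and $d(x',y')=4$. So $f(x',y')$ is at distance at least 2 from $x'$. We contradict this by showing that $(w+c)_{01}\in O_1(y')$.

By Step 1, $O_1(y')$ contains some $(w+k)_\sigma$ with $\sigma\in\{01,10\}$. Choose $a,b\notin I_0\cup\{k\}$ such that

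- $w+k+a$, $w+k+a+b$ and $w+a+b$ have type $\{\sigma,11\}$;
- $w+b$ and all $w+b+t$ with $t\in I_0$ have type $\{01,11\}$.

Three applications of Lemma 4.3 give $(w+a+b)_\sigma\in O_1(y')$. Hence Lemma 4.2(b) applies to the profile $((w+b)_{11},y')$. Its outcome is $(w+b+A)_\rho$, where $A\subseteq I_0\cup\{b\}$ and $\rho$ has $|A|$ or $|A|+1$ ones.

If $A\ne\emptyset$, Lemma 4.1(c) for voter 2 forces $\rho=10$, and so $|A|=1$. All these points are infeasible. Thus the outcome is $(w+b)_{01}$. Two more applications of Lemma 4.3, at $w+b+c$ and at $w+c$, give $(w+c)_{01}\in O_1(y')$. ∎

**Proof of Theorem 1.1:** If an HMF correction exists, Corollary 5.2 gives a voter who dictates all but at most two issues. After merging the other voters, Proposition 5.3 excludes exactly two.

The converse is the construction of [DF12]. Suppose voter 1 dictates every issue other than $j$. Output $\varphi(\mathbf x)$ if it is feasible, and $x^1$ otherwise. The other voters affect only issue $j$, and do so monotonically. Voter 1 receives $x^1$ or $x^1+j$. In the second case, reporting $x^1+j$ gives the same outcome by monotonicity, and any other lie costs her another issue.

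Finally, w.h.p. for every point $v$ and issue $j$, some feasible point within distance 2 of $v$ agrees with $v$ on $j$. The failure probability is at most $m2^m2^{-\binom{m-1}{2}}$. For $v=\varphi(\mathbf x)$, voter 1 obtains such a point by reporting it. So in any HMF correction her truthful outcome is within distance 3. ∎

## 6 Spaces with few constraints

### 6.1 Motivation

Near the threshold, the pattern of Proposition 5.1 is too rare. We start instead from a blocked point, whose repair must leave some voter's subcube. We then follow that repair along a long chain of infeasible points until Lemma 4.4 applies.

### 6.2 Blocked points are obstructions

In this subsection $\varepsilon\ln m/m\le q\le m^{-1/5}$. Put
$$\eta=\varepsilon/20,\qquad s=\lceil\eta\ln m/q\rceil,\qquad\lambda=sq\sim\eta\ln m .$$
For large $m$ we have $m^{1/5}\le s\le m/20+1$.

Let $\varphi$ be a Paretian two-voter base rule with at least $m/2$ veto issues, and let $o$ be a point that takes their defaults. Fix disjoint sets $C_1,C_2$ of $s$ veto issues each, and put $C=C_1\cup C_2$. The *level* of a point is the number of issues of $C$ on which it differs from $o$.

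A *seed* is a point $v=o+V$, where $V\subseteq J\setminus C$ has size at most $3\ln m$ and contains at least two veto issues. A point is *near* $v$ if it differs from $v$ on at most two issues outside $C$. Whether a seed is blocked with respect to $o$ depends only on points of level 0.

**Lemma 6.1:** *For each seed $v$ there is an event $G_v$ of probability $1-o(1)$, uniformly in $\varphi$ and $v$, that depends only on the points of positive level near $v$. If $v$ is blocked and $G_v$ holds, then $\varphi$ has no HMF correction.*

**Proof:** Let $x^1=v+C_2$ and $x^2=v+C_1$, and let $P_i,\Phi_i,O_i$ refer to these reports. Let $H$ be the set of veto issues in $V$. Then $C_i\subseteq P_i$ and $P_1\cap P_2=H$.

*The event.* The *starts* of voter $i$ are $v$ and the infeasible points of the form $v+c$ or $v+c+h$, with $c\in C_i$ and $h\in H$. Given $i$, a *child* of $u$ is a point $u+c$ of higher level, with $c\in C_i$.

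Given also $j\notin P_i$, call an infeasible point $u$ *open* if $u+j\in X$, and *closed* otherwise. A closed point $u$ is *terminal* if

- all its children and all points $u+h$ with $h\in H$ are feasible, and
- some $a\in C_{3-i}\setminus\{j\}$ has $u+a\notin X$ and $u+a+j\in X$.

Let $G_v$ be the following event.

1. The points $x^1$ and $x^2$ are feasible.
2. Each point $u$ near $v$ has fewer than $s/4$ infeasible neighbours $u+c$ of positive level with $c\in C$.
3. For each $i$, each start $w$ of $i$ and each $j\notin P_i$, a chain of one or more successive children leads from $w$ to a terminal point, with all intermediate points open.

*The contradiction.* Suppose $v$ is blocked, $G_v$ holds, and $f$ is an HMF correction. If $z$ is near $v$, so is $\pi_i(z)$. Each of them has at most one neighbour of level 0 in the directions of $C$. By condition 2, some $c\in C_i$ makes both $z+c$ and $\pi_i(z)+c$ feasible. Lemma 4.1(d) gives
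$$d(z,\pi_i(z))\le1\quad\text{for every } z\in O_i\text{ near } v. \tag{1}$$

Let $z=f(x^1,x^2)=v+E$. By condition 2, Lemma 4.2(a) applies, so $z$ is near $v$. Together with (1), it leaves two cases.

If $E=\{j\}$, then $j\notin H$ because $v$ is blocked. So $j\notin P_i$ for some $i$, and we put $w=v$.

Otherwise $E$ is $\{c_1,c_2\}$ or $\{c_1,c_2,h\}$, with $c_i\in C_i$ and $h\in H$. We put $i=1$, $j=c_2$ and $w=\pi_1(z)$, which is infeasible by Lemma 4.1(c).

In both cases $w$ is a start and $w+j\in O_i$. Follow the chain of condition 3 to a terminal point $u$. By Lemma 4.3, its predecessor $u'$ has $u'+j\in O_i$.

Let voter $i$ report $u+j+a$, which is at distance 2 from $u'+j$. The other report $x^{3-i}$ differs from $u$ only on issues of $H$ and on issues leading to children of $u$. Since $|H|\ge2$, some $h\in H$ has $u_h\ne o_h$, and then the feasible point $u+h$ lies in the other voter's subcube. So Lemma 4.4 applies with $T=\{j,a\}$. It gives an outcome near $v$ at distance 2 from its projection, contrary to (1).

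*The probability.* Condition 1 fails with probability at most $2q$. Condition 2 fails with probability at most $m^22^{4s}q^{s/4}=o(1)$.

For condition 3, fix $i$ and a possible start $w$. By Chernoff's bound, $w$ has $N\ge\lambda/2$ infeasible children except with probability $e^{-\lambda/10}$. Condition on these children and fix $j$. At least half of them are closed with probability at most $(4q)^{N/2}=m^{-\omega(1)}$. So we may assume that the first generation contains at least $\lambda/4$ open points.

We explore further generations up to level $s/2$. In each generation we retain $k$ open points, where $\lambda/4\le k\le W:=\lfloor s/8\rfloor$, and test at most one closed point for being terminal.

Each retained point has at least $s/2$ children, and two points share at most one child. The latest test has exposed at most $s$ points of the next generation. So the retained points have at least
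$$ks/2-k^2/2-s\ge ks/4$$
unexposed children. For each such child $u$, expose $u$ and $u+j$. The expected number of open ones is at least $k\lambda/8$. Except with probability $e^{-\Omega(\lambda^2)}=m^{-\omega(1)}$, we can retain $\min(2k,W)$ of them.

After at most $\log_2s$ generations we have $k=W$. From then on, each generation has $\Omega(s^2q^2)=\Omega(\lambda^2)$ closed points in expectation, and has one except with probability $m^{-\omega(1)}$. Test this point before exploring further. The test involves only unexposed points, so its conditional probability of success is at least
$$p^{\,s+3\ln m}\left(1-(1-pq)^{s-1}\right)\ge m^{-2\eta}.$$
There are at least $s/4$ tests, and they all fail with probability at most $\exp(-m^{1/10}/4)$.

Summing over generations and over $j$, condition 3 fails at $w$ with probability at most $e^{-\lambda/10}+m^{-\omega(1)}$. Only points of higher level than $w$ were used, so this bound also holds given that $w$ is infeasible. The expected number of starts is $O(\lambda\ln m)$. Hence condition 3 fails with probability $O(e^{-\lambda/10}\ln^2m)=o(1)$. ∎

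**Proposition 6.2:** *Let $(2+\varepsilon)\ln m/m\le q\le m^{-1/5}$. W.h.p. no Paretian two-voter base rule with at least $m/2$ veto issues has an HMF correction.*

**Proof:** Fix the rule, $o$ and $C$, and let $k=\lceil m^{1+\varepsilon/4}\rceil$. We first find $k$ blocked seeds at pairwise distance at least 5. Making more points infeasible only helps here. So for this step we may assume that points of level 0 are infeasible with probability $q_0=(2+\varepsilon)\ln m/m$.

Put $\nu=(m-2s)q_0$ and $r=\lfloor\nu\rfloor$. Since $2s\le\eta m+2$, we have $(2+0.8\varepsilon)\ln m\le\nu\le3\ln m$. Consider seeds with $|V|=r$. They make up a $1-o(1)$ fraction of the $M=\binom{m-2s}{r}$ choices of $V$. By Stirling's formula,
$$Mq_0^{r+1}=(1+o(1))\,q_0\frac{\nu^r}{r!}=\Theta\!\left(\frac{q_0e^\nu}{\sqrt\nu}\right)\ge m^{1+0.7\varepsilon}.$$

Fix a family $F$ of fewer than $k$ such seeds. Since $M=m^{\omega(1)}$, at least $M/2$ seeds are at distance at least 5 from all of $F$. The expected number of blocked ones among them is $\mu\ge m^{1+0.7\varepsilon}/2$.

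The blocking conditions of two seeds overlap only if the seeds are at distance 2, and then in exactly one point. So $\Lambda\le\mu\,rm\,q_0^r=o(\mu)$. By Janson's inequality, none of these seeds is blocked with probability at most $\exp(-m^{1+\varepsilon/2})$.

There are $\exp(O(k\ln^2m))$ families $F$. Thus, except with probability $2^{-k}$, every such family can be extended, and a greedy choice finds the $k$ seeds.

Now condition on level 0. No point is near two of the chosen seeds, so their events $G_v$ are independent. They all fail with probability at most $2^{-k}$. By Lemma 6.1, the rule has an HMF correction with probability at most $2^{1-k}$. There are at most $4^m$ rules. ∎

### 6.3 The threshold

**Proof of Theorem 1.2(b):** W.h.p. $X$ contains a pair $\{x,x+j\}$ for each $j$, and meets every subcube of dimension at least $m/2$.

Let $f$ be an anonymous HMF correction of a Paretian rule $\varphi$. On profiles drawn from $\{x,x+j\}$ we have $f=\varphi$. So $\varphi_j$ is symmetric: it equals 1 exactly when at least $t_j$ voters say 1, for some $1\le t_j\le n$. No voter dictates any issue, and Corollary 5.2 settles the case $q\ge m^{-1/5}$.

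For smaller $q$, we produce a rule excluded by Proposition 6.2.

- If $n$ is even, merge the voters into two equal coalitions. Every issue becomes a veto issue.
- Suppose $n=2k+1$ and at least $m/2$ issues have $t_j\ne k+1$. Merge into coalitions of sizes $k$ and $k+1$. Those issues become veto issues, and the rule stays Paretian.
- Otherwise $n=2k+1$ and fewer than $m/2$ issues have $t_j\in\{1,n\}$. Fix one voter at a feasible point that is 0 where $t_j=1$ and 1 where $t_j=n$. Merge the rest into two equal coalitions. Each issue is then symmetric and non-constant, hence a veto issue. ∎

A veto rule needs only one suitable default $o$. Under majority, a single voter can impose any feasible default, and this is why majority fails earlier.

**Proof of Theorem 1.3:** Corollary 5.2 settles the case $q\ge m^{-1/5}$, so assume that $q$ is smaller. Fixing one voter at $o\in X$ and merging the others into two equal coalitions turns majority into the veto rule with default $o$. It suffices to find one feasible $o$ for which this rule has no HMF correction.

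Fix $C_1,C_2$ as in Section 6.2 and a pair $V\subseteq J\setminus C$. Choose $m^4$ points $o$ that agree on $C\cup V$ and are at pairwise distance at least 5. For each of them, consider the event that $o$ is feasible, $v=o+V$ is blocked with respect to $o$, and $G_v$ holds. These events are independent, and each has probability at least $pq^3/2\ge m^{-3}$. W.h.p. one of them occurs, and Lemma 6.1 applies. ∎
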